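# The cost of outlying eigenvalues in GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the GMRES residual for diagonalizable matrices whose eigenvalues lie in a plane continuum $K$ that neither contains nor surrounds the origin, apart from finitely many nonzero outliers. Let $\gamma$ be the convergence factor of $K$, let $S$ be the sum over the outliers of the Green function of $K$ with pole at the origin, and put $E_m=\gamma^me^S$. We show that the polynomial minimax value of degree $m$ is at most $E_m$ if $K$ is a disk. It is at most $2E_m/(1-E_m)$ if $K$ is convex and $E_m<1$, and at most $c_0(1+S)^{20}E_m$ in general, with $c_0$ an absolute constant. The number and position of the outliers are unrestricted. For fixed data the factor $e^S$ cannot be lowered as $m\to\infty$. The bounds sharpen the outlier theorem of Saad and Schultz and their restart length for GMRES(m).

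## 1. Introduction

A good preconditioner often gathers most eigenvalues of a matrix $A$ in a set separated from the origin and leaves some others outside. If $A$ is diagonalized by a matrix $X$ with condition number $\kappa(X)$, the GMRES residuals satisfy

$$\|r_m\|\le\kappa(X)\,\epsilon^{(m)}(L)\,\|r_0\|,\qquad \epsilon^{(m)}(L)=\min_{p\in\mathbf P_m,\ p(0)=1}\ \max_{z\in L}|p(z)|, \tag{1}$$

where $\mathbf P_m$ denotes the polynomials of degree at most $m$ and $L$ is any compact set containing the spectrum $\sigma$.

Saad and Schultz [18, Theorem 5] considered $\nu$ eigenvalues $\lambda_1,\dots,\lambda_\nu$ with nonpositive real parts, the others lying in a disk of center $C>0$ and radius $R<C$. They proved that

$$\epsilon^{(m)}(\sigma)\le\Big[\frac RC\Big]^{m-\nu}\max_{j>\nu}\prod_{i=1}^\nu\frac{|\lambda_i-\lambda_j|}{|\lambda_i|}\le\Big[\frac Dd\Big]^\nu\Big[\frac RC\Big]^{m-\nu}, \tag{2}$$

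where $d=\min_{i\le\nu}|\lambda_i|$ and $D=\max_{i\le\nu<j}|\lambda_i-\lambda_j|$. From this they derived a restart length that ensures convergence. Their proof spends one linear factor on each outlier. The same device underlies later outlier bounds for GMRES [7, 11], and it can be very wasteful.

As an example take $C=1$, $R=0.99$ and one outlier at $-0.1$. If $1.99$ is an eigenvalue, (2) charges a factor $20.9$ for the outlier. We will see that $1.199$ suffices for every $m$, and that no smaller number does if the remaining spectrum may be anywhere in the disk.

The correct charge is expressed by a Green function, as earlier work indicates in several special situations. For fixed mass points outside a sufficiently regular curve, factors of this kind appear in the asymptotics of extremal polynomials [13]. For an interval with real outliers to its left, Beckermann and Helart [5, Corollary 1.6] obtained a nonasymptotic bound with a constant of at most $e^{15383}$, by a polynomial that also vanishes at the outliers. For real spectra, a bound with constant 2 is essentially contained in the theorem of Christiansen, Simon and Zinchenko [9, (1.8)], which rests on alternation. Without outliers, Faber polynomials give the bound $2\gamma^m/(1-\gamma^{m+1})$ on convex sets [3]. Bounds that use the field of values of $A$ itself give no information once the convex hull of the spectrum contains the origin.

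In this paper we prove nonasymptotic bounds for complex spectra in which every outlier is charged exactly its Green function factor. The remaining constant is 1 for disks and tends to 2 for convex sets as the bound tends to zero. For an arbitrary continuum it is a fixed power of $1+S$, where $e^S$ is the total charge. We know of no earlier bound for complex spectra with the exact factor and such uniformity in the outliers, even for the disk.

Without outliers, the last bound implies that the Widom factors of continua are bounded. That question is recorded in [8, 17]; see [1] for an estimate with a factor $\log m$ and [2] for quasidisks. Our subject here is the dependence on the outliers.

Section 2 fixes the notation and recalls two tools. Section 3 contains the bounds, their sharpness and the consequences for restarting. Section 4 compares the restart lengths on an example.

## 2. The minimax problem

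Throughout, $m\ge1$, and $K\subset\mathbb C$ is a compact connected set with more than one point and with connected complement. We assume $0\notin K$. The *outliers* $\lambda_1,\dots,\lambda_\nu$ are distinct nonzero points outside $K$, so a multiple eigenvalue is counted once. We put

$$L=K\cup\{\lambda_1,\dots,\lambda_\nu\},\qquad\epsilon^{(m)}=\epsilon^{(m)}(L)\in(0,1].$$

Let $\psi$ map the unit disk $\mathbb D$ conformally onto the complement of $K$ in the sphere, with $\psi(0)=\infty$ and $\psi(\gamma)=0$ for some $0<\gamma<1$. Write $\lambda_i=\psi(a_i)$ and

$$\rho(w,b)=\Big|\frac{w-b}{1-\bar bw}\Big|,\qquad G(w,b)=-\log\rho(w,b),\qquad S=\sum_{i=1}^\nu G(\gamma,a_i),\qquad E_m=\gamma^me^S .$$

Thus $G(\gamma,a_i)$ is the value at $\lambda_i$ of the Green function of the complement of $K$ with pole at $0$. We also use the Blaschke product

$$B(w)=\prod_{i=1}^\nu\frac{w-a_i}{1-\bar a_iw},\qquad |B(\gamma)|=e^{-S}.$$

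The first tool is the standard dual form of the minimax problem; compare [12].

**Proposition 1:** *There are finitely many distinct points $z_j\in L$ and nonzero complex weights $\mu_j$ such that*

$$\sum_j\mu_jp(z_j)=p(0)\quad\text{for all }p\in\mathbf P_m,\qquad \|\mu\|:=\sum_j|\mu_j|=1/\epsilon^{(m)}. \tag{3}$$

**Proof:** The functionals $p\mapsto\sum\mu_jp(z_j)$ with $z_j\in L$ and $\sum|\mu_j|\le1$ form a compact convex subset of the dual of $\mathbf P_m$. Its support function is $\max_L|p|$. Since $\epsilon^{(m)}|p(0)|\le\max_L|p|$, the functional $p\mapsto\epsilon^{(m)}p(0)$ belongs to this set. This gives the formula with $\|\mu\|\le1/\epsilon^{(m)}$. Inserting a minimax polynomial gives the reverse inequality. □

The second tool is a form of the determinant argument that Moret [15] used for superlinear convergence. We denote singular values by $s_1\ge s_2\ge\cdots$.

**Proposition 2:** *If $A$ is nonsingular of order at least $m$ and $z\in\mathbb C$, then*

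$$\|r_m\|\le\|r_0\|\prod_{j=1}^ms_j(I-zA^{-1}).$$

**Proof:** Let $V=[r_0,Ar_0,\dots,A^{m-1}r_0]$ and $\operatorname{vol}Y=(\det Y^*Y)^{1/2}$. If $\operatorname{vol}AV=0$ then $r_m=0$. Otherwise we use that $\|r_m\|$ is the distance from $r_0$ to the range of $AV$. We also use that $[r_0,(A-zI)V]$ arises from $[r_0,AV]$ by unit triangular column operations. Hence

$$\|r_m\|\operatorname{vol}AV=\operatorname{vol}[r_0,(A-zI)V]\le\|r_0\|\operatorname{vol}\big((I-zA^{-1})AV\big).$$

A matrix multiplies $m$-dimensional volumes by at most the product of its $m$ largest singular values. □

## 3. Bounds with outlying eigenvalues

### 3.1. The main result

**Theorem 3:** *Let $K$ and the outliers be as in Section 2, and let $m\ge1$.*

*(a) If $K$ is the disk of center $C$ and radius $R<|C|$, and $z_*=C-R^2/\bar C$, then*

$$\epsilon^{(m)}\le E_m=\Big[\frac R{|C|}\Big]^{m-\nu}\prod_{i=1}^\nu\frac{|\lambda_i-z_*|}{|\lambda_i|}. \tag{4}$$

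*(b) If $K$ is convex and $E_m<1$, then $\epsilon^{(m)}\le2E_m/(1-E_m)$. In particular, $\epsilon^{(m)}\le3E_m$ for every convex $K$ and every $m$.*

*(c) There is an absolute constant $c_0$ such that, for every $K$,*

$$\epsilon^{(m)}\le c_0(1+S)^{20}E_m .$$

By (1), each of these bounds applies to GMRES for every diagonalizable matrix with spectrum in $L$.

Inequality (4) has the form of (2), with the maximum replaced by the value at the single point $z_*$. This point lies in the disk, so (4) is never larger than the middle term of (2) maximized over the disk. When $R$ is close to $C>0$, the point $z_*=(C^2-R^2)/C$ is close to the origin, whereas for outliers in the left half plane the maximum is governed by the far side of the disk.

### 3.2. Disks and convex sets

**Proof of (a):** Put $\gamma_0=R/|C|$. On the circle $|z-C|=R$ we have $|z-z_*|=\gamma_0|z|$. Hence $z\mapsto\gamma_0z/(z-z_*)$ maps the exterior of $K$ onto $\mathbb D$, sending $0$ to $0$ and $\infty$ to $\gamma_0$. It follows that $\gamma=\gamma_0$ and

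$$|1-z_*/z|\le\gamma\quad(z\in K),\qquad|1-z_*/\lambda_i|=\gamma\,e^{G(\gamma,a_i)}. \tag{5}$$

This proves the formula for $E_m$.

Take $z_j,\mu_j$ from Proposition 1. There are more than $m$ nodes, since otherwise some $p\in\mathbf P_m$ with $p(0)=1$ would vanish at all of them. Let $A=\operatorname{diag}(z_j)$ and let $r_0$ have the entries $|\mu_j|^{1/2}$. If $p\in\mathbf P_m$ and $p(0)=1$, then (3) and the Cauchy–Schwarz inequality give

$$1\le\|r_0\|\,\|p(A)r_0\|,\qquad \|r_0\|^2=1/\epsilon^{(m)}.$$

Thus $\epsilon^{(m)}\le\|r_m\|/\|r_0\|$. By Proposition 2 with $z=z_*$, this ratio is at most a product of $m$ numbers $|1-z_*/z_j|$ taken at distinct nodes. By (5), such a product is at most $\gamma^me^S$. □

We carry this result over to convex sets by the Faber transform, using a positivity property that goes back to Kövari and Pommerenke [14].

**Proof of (b):** Let $\Psi(w)=\psi(1/w)$ for $|w|>1$. The Faber polynomials $F_k\in\mathbf P_k$ are defined by

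$$\frac{w\Psi'(w)}{\Psi(w)-z}=\sum_{k\ge0}F_k(z)w^{-k}$$

for large $w$. For $|w|,|b|>1$ put

$$g(w,b)=\frac{w\Psi'(w)}{\Psi(w)-\Psi(b)}-\frac{w+b}{2(w-b)} .$$

The singularities at $w=b$ cancel, so $g$ is holomorphic in each variable, also at infinity. For large $w$,

$$g(w,b)=\tfrac12+\sum_{k\ge1}\big(F_k(\Psi(b))-b^k\big)w^{-k}.$$

Since $K$ is convex, the image under $\Psi$ of every circle $|w|=r>1$ is a convex curve [16, Chapter 2], with outer normal $w\Psi'(w)$. For distinct $w,b$ on this circle, the first term of $g$ therefore has nonnegative real part, and the second is imaginary. The minimum principle, applied in each variable in turn, gives $\operatorname{Re}g\ge0$ for $|w|,|b|\ge r$, and hence for all $|w|,|b|>1$.

By Herglotz's theorem, the numbers $F_k(\Psi(b))-b^k$, $k\ge1$, are thus the moments of a probability measure on the unit circle. Consequently, if $q(w)=\sum_{k\le m}q_kw^k$ and $p=2q_0+\sum_{k=1}^mq_kF_k$, then

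$$|p(\Psi(b))-q(b)|\le\max_{|w|=1}|q(w)|\qquad(|b|>1). \tag{6}$$

Now apply (a) to the closed unit disk, with the outliers $1/a_i$ and with $1/\gamma$ in the role of the origin. The numbers $\gamma$ and $S$ are unchanged. We obtain $q\in\mathbf P_m$ with $|q|\le1$ on the disk and at the points $1/a_i$, and with $|q(1/\gamma)|\ge1/E_m$.

By (6), $|p(\lambda_i)|\le2$ and $|p(0)|\ge1/E_m-1$. Letting $|b|\to1$ in (6) gives $|p|\le2$ on $\partial K$, and so on $K$. The polynomial $p/p(0)$ proves the first assertion. The second follows from the first if $E_m\le1/3$, and from $\epsilon^{(m)}\le1$ otherwise. □

### 3.3. Arbitrary continua

Without convexity the positivity above is lost, and we work with the dual problem. The weights in (3) define a rational function that equals 1 at the origin and has a zero of order $m$ at a second point. We bound its logarithmic mean on a level curve close to $K$. The use of high powers of the Cauchy kernel to localize the estimate is modelled on Dzyadyk's polynomial kernels [10].

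In this subsection $f\lesssim g$ means $f\le cg$ with an absolute constant $c$, and $O(1)$ denotes an absolute constant. Set

$$M=8m,\qquad r=1-1/M,\qquad\delta=1-\gamma,\qquad n=M\delta .$$

If $n<4$ then $\gamma^m\ge1-m\delta>1/2$, and (c) follows from $\epsilon^{(m)}\le1$. We therefore assume $n\ge4$.

**The dual function.** Take $z_j,\mu_j$ from Proposition 1 and a point $\zeta\in K$ different from all the $z_j$. Let

$$u=\frac z{z-\zeta},\qquad u_j=\frac{z_j}{z_j-\zeta},\qquad\varphi=\frac{\psi}{\psi-\zeta}.$$

The function $\varphi$ is holomorphic and univalent in $\mathbb D$, with $\varphi(0)=1$ and $\varphi(\gamma)=0$. Each $u_j$ either lies outside $\varphi(\mathbb D)$ or equals some $\varphi(a_i)$. Define

$$F(u)=\sum_j\frac{\mu_ju_j}{u_j-u}=\Big(1-\frac z\zeta\Big)\sum_j\frac{\mu_jz_j}{z_j-z}.$$

By (3), $F(0)=1$ and the last sum is $O(z^{-m-1})$ as $z\to\infty$. So $F$ has a zero of order at least $m$ at $u=1$.

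Hence $F(\varphi(w))B(w)w^{-m}$ is holomorphic in $\mathbb D$, with modulus $1/E_m$ at $\gamma$. Let $\omega$ be the harmonic measure of the circle $|w|=r$ at $\gamma$. Since $r^m\ge7/8$, subharmonicity gives

$$\log\frac1{E_m}\le\int\log|F(\varphi(w))B(w)|\,d\omega+O(1). \tag{7}$$

Write $P_h(\theta)=h/(h^2+\theta^2)$, with angles reduced to $[-\pi,\pi]$. The Poisson formula gives $d\omega\lesssim P_\delta(\theta)\,d\theta$ for $w=re^{i\theta}$.

**Distortion estimates.** For $w,w'\in\mathbb D$ and $v\in\mathbb C$ put

$$\ell(w)=(1-|w|^2)|\varphi'(w)|,\qquad t(w,v)=\ell(w)+|\varphi(w)-v|,$$

$$Q=Q(w,w')=\frac1{1-\rho(w,w')^2}=\frac{|1-\bar ww'|^2}{(1-|w|^2)(1-|w'|^2)}.$$

Koebe's growth and distortion theorems [16, Chapter 1] give

$$\ell(w')+|\varphi(w')-\varphi(w)|\le20Q^2\ell(w),\qquad t(w',v)\le20Q^2\,t(w,v). \tag{8}$$

They also give $|\varphi(w)-\varphi(b)|\ge\rho(w,b)\ell(w)/4$, and $|\varphi(w)-v|\ge\ell(w)/4$ for $v\notin\varphi(\mathbb D)$. Let $\rho_j(w)=\rho(w,a_i)$ if $z_j=\lambda_i$, and $\rho_j(w)=1$ if $z_j\in K$. Then

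$$|\varphi(w)-u_j|\ge\tfrac15\rho_j(w)\,t(w,u_j),\qquad\rho_j(w)\ge|B(w)|. \tag{9}$$

For $w=re^{i\theta}$ we denote the points on the same radius by

$$w_y=(1-y/M)e^{i\theta},\qquad1\le y\le M.$$

They satisfy $Q(w,w_y)\le4y$. On the circle $|w|=r$ we introduce the two functions

$$Z=1+\frac{|\varphi(w)|}{\ell(w)},\qquad W=\sum_j|\mu_j|\Big(\frac{\ell(w)}{t(w,u_j)}\Big)^4,$$

and we note that $|u_j|\le Z\,t(w,u_j)$.

**Lemma 4:** *We have*

$$\int\log Z\,d\omega\le\log n+O(1),\qquad\int\log\Big(W+\frac{\|\mu\|}n\Big)d\omega\le\log\frac{\|\mu\|}n+O(1).$$

**Proof:** On the circle, $\rho(w,\gamma)\ge(n-1)/(n+1)\ge3/5$. Since $\varphi(\gamma)=0$, it follows that $|\varphi|\gtrsim\ell$ and $Z\lesssim|\varphi|/\ell$. The function $\log|\varphi(w)/((w-\gamma)\varphi'(w))|$ is harmonic in $\mathbb D$ and vanishes at $\gamma$. Therefore

$$\int\log\frac{|\varphi|}\ell\,d\omega=\int\log\frac{|w-\gamma|}{1-r^2}\,d\omega=\log\frac{r^2-\gamma^2}{r(1-r^2)}\le\log2n .$$

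This proves the first inequality.

For the second, parametrize the circle by $w=re^{ix/M}$, and write $\varphi(x),\ell(x),t(x,v)$ accordingly. Here $Q\le(1+|x-x'|)^2$, so

$$t(x',v)\le20(1+|x-x'|)^4\,t(x,v). \tag{10}$$

Fix a closed interval $J$ with $1\le|J|\le2\pi M$. For every $v\in\mathbb C$ and $T>0$,

$$\int_{\{x\in J:\ t(x,v)\le T\}}\ell(x)^2\,dx\lesssim T^2. \tag{11}$$

To see this, consider the points $w_y$, $1\le y\le2$, on the radii belonging to these $x$. By (8), $|\varphi'(w_y)|\gtrsim M\ell(x)$ and $|\varphi(w_y)-v|\lesssim T$. As $\varphi$ is univalent, computing the area of the image gives (11).

Put

$$\Gamma(x,v)=\Big(\frac{\ell(x)}{t(x,v)}\Big)^4,\qquad\Xi(x)=\int_J\Gamma(x,\varphi(x'))\,dx'.$$

We claim that

$$\int_J\Gamma(x,v)\,\Xi(x)^{-1/2}\,dx\lesssim1\qquad\text{for all }v\in\mathbb C. \tag{12}$$

Let $t_*$ be the minimum of $t(\cdot,v)$ on $J$, attained at $x_*$. Suppose that $x\in J$ and $2^kt_*\le t(x,v)<2^{k+1}t_*$. By (10), $2^k\le320|J|^4$. Hence the points $x'\in J$ with $|x'-x_*|\le2^{k/4}$ form a set of measure at least $2^{k/4}/5$.

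For these points, (10) gives $t(x',v)\le320\,t(x,v)$, and so $t(x,\varphi(x'))\le321\,t(x,v)$. Thus $\Xi(x)\gtrsim2^{k/4}\Gamma(x,v)$. The integrand in (12) is then $\lesssim2^{-k/8}\ell(x)^2/t(x,v)^2$. By (11), the points $x$ with this value of $k$ contribute $\lesssim2^{-k/8}$. Summing over $k\ge0$ proves (12).

We use (12) twice. Taking $v=\varphi(x')$ and integrating over $x'\in J$ gives $\int_J\Xi^{1/2}\lesssim|J|$. Taking $v=u_j$ and summing gives $\int_JW\,\Xi^{-1/2}\lesssim\|\mu\|$. By the Cauchy–Schwarz inequality,

$$\int_JW^{1/2}dx\lesssim(\|\mu\|\,|J|)^{1/2}.$$

In the variable $x\in[-\pi M,\pi M]$, the density of $\omega$ is $\lesssim n/(n^2+x^2)$. Using the intervals $J=[-2^kn,2^kn]\cap[-\pi M,\pi M]$, we obtain

$$\int W^{1/2}d\omega\lesssim\sum_{k\ge0}4^{-k}n^{-1}(\|\mu\|2^kn)^{1/2}\lesssim(\|\mu\|/n)^{1/2}.$$

Jensen's inequality completes the proof. □

Next we measure how far along each radius the outliers can offset the decay of $w^m$. Let

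$$s(w)=-\log|B(w)|=\sum_iG(w,a_i).$$

Call an angle $\theta$ *$Y$-good* if $s(w_y)\le y/160$ for all $y\in[Y,n/2]$. Let $\tau(\theta)$ be the least $Y\in\{1,2,4,\dots\}$ with $Y\le n/4$ for which $\theta$ is $Y$-good. Put $\tau(\theta)=n$ if there is no such $Y$.

**Lemma 5:** *We have $\int\log\tau\,d\omega\le\log(1+S)+O(1)$.*

**Proof:** We first show that, for $b\in\mathbb D$ and $1\le Y\le n/4$,

$$\int\sup_{Y\le y\le n/2}\frac{G(w_y,b)}y\,d\omega\lesssim\frac{G(\gamma,b)}Y. \tag{13}$$

Write $b=(1-\beta)e^{i\alpha}$ with $|\alpha|\le\pi$. Let $x$ be $\theta-\alpha$ reduced to $[-\pi,\pi]$, and put $h=y/M$, $h_0=Y/M$ and $\Delta=\beta+\delta+|\alpha|$. Then $h_0\le h\le\delta/2$. In particular $|w_y|\ge1/2$, so that $|w_y-b|\gtrsim|h-\beta|+|x|$. The identities

$$2G(w,b)=\log\Big(1+\frac{(1-|w|^2)(1-|b|^2)}{|w-b|^2}\Big)=-\log\Big(1-\frac1{Q(w,b)}\Big)$$

give

$$G(w_y,b)\lesssim\log\Big(1+\frac{h\beta}{(h-\beta)^2+x^2}\Big),\qquad G(\gamma,b)\ge\frac{\beta\delta}{2\Delta^2}.$$

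For $0<\xi\le2$, the function $P_\xi$ is comparable to the Poisson kernel of radius $e^{-\xi}$. By the semigroup property of that kernel,

$$\int P_\xi(\theta-\alpha)\,d\omega\lesssim P_{\xi+\delta}(\alpha)\qquad(0<\xi\le1).$$

If $\beta>\delta$, then $h\le\beta/2$ and $G(w_y,b)/h\lesssim P_\beta(x)$. The integral of this majorant is $\lesssim\beta/\Delta^2\lesssim G(\gamma,b)/h_0$.

If $\beta\le\delta$, put $\eta=\max(\beta,h_0)\le\delta$. Either $|h-\beta|\ge\eta/2$, or $h$, $\beta$ and $\eta$ are all comparable. In both cases

$$\frac{G(w_y,b)}h\lesssim\frac\beta{\eta^2}\log\Big(1+\frac{\eta^2}{x^2}\Big)=\frac{2\beta}{\eta^2}\int_0^\eta P_\xi(x)\,d\xi .$$

The integral of this majorant is $\lesssim\beta\delta/(\eta\Delta^2)\lesssim G(\gamma,b)/h_0$. Dividing by $M$ proves (13).

We sum (13) over the outliers and apply Markov's inequality. This gives $\omega\{\tau>2^k\}\le\min(1,cS2^{-k})$ whenever $1\le2^k\le n/4$, with $c$ absolute. Therefore

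$$\int\log\tau\,d\omega\le\log4+\log2\sum_{k\ge0}\min(1,cS2^{-k})\le\log(1+S)+O(1).\qquad\Box$$

**Lemma 6:** *For almost every $w=re^{i\theta}$,*

$$|F(\varphi(w))B(w)|\lesssim\tau^{20}\,Z\,\Big(W+\frac{\|\mu\|}n\Big).$$

**Proof:** By (9), we always have $|F(\varphi(w))B(w)|\le5Z\|\mu\|$. This settles the cases $\tau=n$ and $n\le64$. Assume now that $\tau\le n/4$ and $n>64$, so that $m>8$. Assume also that $w$ is none of the $a_i$. Abbreviate

$$u=\varphi(w),\qquad v_y=\varphi(w_y),\qquad\ell=\ell(w),\qquad t_j=t(w,u_j).$$

*Step 1: derivatives along the radius.* For $0\le k\le4$ let $V_k=\sum_j|\mu_ju_j|\,t_j^{-k-1}$. Then

$$V_k\le Z\|\mu\|\ell^{-k},\qquad V_4\le ZW\ell^{-4}.$$

The function $U_k(w')=F^{(k)}(\varphi(w'))B(w')^{k+1}$ is holomorphic in $\mathbb D$, with a zero of order at least $m-4$ at $0$. On $|w'|=r$ we have $Q(w,w')\le(M|1-\bar ww'|)^2$. Hence (8) and (9) give

$$|U_k(w')|\lesssim(M|1-\bar ww'|)^{20}\,V_k\qquad(|w'|=r).$$

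Apply the maximum principle on $|w'|\le r$ to $U_k(w')\,(w')^{4-m}(1-\bar ww')^{-20}$. Since $M|1-\bar ww_y|\le2y$ and $|w_y|^{m-4}\le e^{-y/16}$, we find

$$|U_k(w_y)|\lesssim y^{20}e^{-y/16}V_k.$$

For $\tau\le y\le n/2$ we have $|B(w_y)|^{-5}\le e^{y/32}$. Thus $F$ has no pole on this part of the curve $v_y$, and

$$|F^{(k)}(v_y)|\lesssim y^{20}e^{-y/32}V_k\qquad(\tau\le y\le n/2). \tag{14}$$

*Step 2: the Taylor polynomial.* Let

$$T(v)=\sum_{k=0}^3\frac{F^{(k)}(v)}{k!}(u-v)^k,\qquad\text{so that}\qquad T'(v)=\tfrac16F^{(4)}(v)(u-v)^3 .$$

By (8), $|u-v_y|\lesssim y^2\ell$ and $|dv_y/dy|\le\ell(w_y)/y\lesssim y\ell$. Now (14) gives

$$|T(v_{n/2})|\lesssim n^{26}e^{-n/64}Z\|\mu\|\lesssim Z\|\mu\|/n.$$

Integrating $T'$ along the curve, we obtain for $\tau\le y\le n/2$

$$|T(v_y)|\lesssim\frac{Z\|\mu\|}n+ZW\int_1^\infty\xi^{27}e^{-\xi/32}d\xi\lesssim Z\Big(W+\frac{\|\mu\|}n\Big). \tag{15}$$

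*Step 3: the remainder.* We choose $y\in[\tau,2\tau]$ so that $\rho(w_y,a_i)\gtrsim1/\tau$ for all $i$. This is possible for the following reason. The segment $\{w_y:\tau\le y\le2\tau\}$ has bounded hyperbolic length. Hence each $a_i$ within $\rho$-distance $1/2$ of it has $G(w_\tau,a_i)\gtrsim1$. There are therefore $\lesssim s(w_\tau)\lesssim\tau$ such points.

On the segment, $\rho(w_y,w_{y'})\ge|y-y'|/(4\tau)$. So for $\eta\le1/2$, the condition $\rho(w_y,a_i)<\eta$ excludes a set of $y$ of length at most $8\eta\tau$. If $\eta$ is a small enough absolute multiple of $1/\tau$, some $y$ remains.

For this $y$, (8) and (9) give $|u_j-v_y|\gtrsim\tau^{-3}t_j$ and $|u-v_y|\lesssim\tau^2\ell$. They also give $|B(w)u_j/(u_j-u)|\le5Z$. The Taylor remainder is

$$F(u)-T(v_y)=\sum_j\frac{\mu_ju_j}{u_j-u}\Big(\frac{u-v_y}{u_j-v_y}\Big)^4 .$$

Hence $|B(w)|\,|F(u)-T(v_y)|\lesssim\tau^{20}ZW$. Together with (15), this proves the lemma. □

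**Proof of (c):** Insert Lemma 6 in (7) and apply Lemmas 4 and 5. The terms $\log n$ cancel, leaving

$$\log\frac1{E_m}\le20\log(1+S)+\log\|\mu\|+O(1).$$

Since $\|\mu\|=1/\epsilon^{(m)}$, this is the assertion. □

### 3.4. Sharpness and the restart length

We first show that the factor $e^S$ cannot be reduced for any $K$ or any choice of outliers. Let $B_i$ be the product $B$ with its $i$th factor removed.

**Proposition 7:** *With $\Theta_m=\sum_i|a_i|^m/|B_i(a_i)|$, we have*

$$\epsilon^{(m)}\ge\frac{E_m}{1+(1+e^S)\Theta_m}.$$

*Consequently, for fixed $K$ and fixed outliers, $\liminf_{m\to\infty}\epsilon^{(m)}/E_m\ge1$. If $K$ is a disk, then $\epsilon^{(m)}/E_m\to1$.*

**Proof:** Let $p$ be a minimax polynomial and $U(w)=w^mp(\psi(w))/\epsilon^{(m)}$. This function is holomorphic in $\mathbb D$, and $|U|\le1$ by the maximum principle. Moreover $|U(a_i)|\le|a_i|^m$.

The function $U-\sum_iU(a_i)B_i/B_i(a_i)$ vanishes at every $a_i$ and is bounded by $1+\Theta_m$. It is therefore bounded by $(1+\Theta_m)|B|$. Evaluating at $\gamma$ gives

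$$\gamma^m/\epsilon^{(m)}\le(1+\Theta_m)e^{-S}+\Theta_m .$$

The limits follow from $\Theta_m\to0$ and (4). □

The constant 2 in Theorem 3(b) is also best possible. Indeed, a real interval without outliers has $\epsilon^{(m)}=2\gamma^m/(1+\gamma^{2m})$.

For restarting, (1) leads to the condition $\kappa(X)\epsilon^{(m)}<1$. We replace it by an exact one. The sufficiency part combines Kantorovich's inequality with the polynomial definiteness test for non-stagnation; see [19]. For $\kappa\ge1$ put $\hat\kappa=(\kappa+\kappa^{-1})/2$.

**Proposition 8:** *Consider all complex matrices with spectrum in $L$ that are diagonalized by some $X$ with $\kappa(X)\le\kappa$. GMRES(m) converges for all these matrices and all initial residuals if and only if $\hat\kappa\,\epsilon^{(m)}<1$.*

**Proof:** Let $p$ be a minimax polynomial. Kantorovich's inequality for $XX^*$ gives, for every vector $x$,

$$|x^*p(A)x|\le\epsilon^{(m)}\|X^*x\|\,\|X^{-1}x\|\le\hat\kappa\,\epsilon^{(m)}\|x\|^2 .$$

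If $\hat\kappa\epsilon^{(m)}<1$, then $I-p(A)$ has positive definite Hermitian part. So $\|I-\alpha(I-p(A))\|<1$ for small $\alpha>0$. The polynomial $1-\alpha(1-p)$ lies in $\mathbf P_m$ and equals 1 at the origin. Every cycle therefore reduces the residual by a fixed factor.

Conversely, suppose that $\hat\kappa\epsilon^{(m)}\ge1$, and choose $k\in[1,\kappa]$ with $2k/(1+k^2)=\epsilon^{(m)}$. With the data of (3), let $f_j=|\mu_j|^{1/2}$ and $g_j=\mu_j/f_j$. Then $f^*g=1$ and $\|f\|^2=\|g\|^2=1/\epsilon^{(m)}$.

If $k=1$, then $f=g$ and we take $X=I$. Otherwise there are orthonormal vectors $e_1,e_2$ and a number $\alpha>0$ with

$$g=\alpha(e_1+ke_2),\qquad f=\alpha(ke_1+e_2).$$

Let $X$ multiply $e_1$ by $k^{1/2}$ and $e_2$ by $k^{-1/2}$, and act as the identity on their orthogonal complement. In both cases $\kappa(X)=k$ and $X^*Xg=f$.

For $A=X\operatorname{diag}(z_j)X^{-1}$ and $r_0=Xg$, we get $r_0^*p(A)r_0=\sum\mu_jp(z_j)=p(0)$ for all $p\in\mathbf P_m$. Thus $r_0$ is orthogonal to $Ar_0,\dots,A^mr_0$, and GMRES(m) stagnates. □

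**Corollary 9:** *Let $A$ have its spectrum in $L$ and be diagonalized by $X$ with $\kappa(X)\le\kappa$. Then GMRES(m) converges for every initial vector if*

$$m\log\frac1\gamma>S+\begin{cases}\log\hat\kappa&\text{when $K$ is a disk},\\ \log(1+2\hat\kappa)&\text{when $K$ is convex},\\ \log\big(c_0(1+S)^{20}\hat\kappa\big)&\text{for any $K$}.\end{cases}$$

*Conversely, fix $K$, the outliers and $\eta>0$. If $\kappa$ is sufficiently large and $m\log(1/\gamma)\le S+\log\hat\kappa-\eta$, then GMRES(m) stagnates for some such complex matrix and some initial residual.*

**Proof:** The first part follows from Theorem 3 and Proposition 8. For the second, Proposition 7 gives $m_0$ such that $\epsilon^{(m)}\ge e^{-\eta}E_m$ for $m\ge m_0$. For these $m$, the hypothesis yields $\hat\kappa\epsilon^{(m)}\ge1$. For $m<m_0$ we have $\hat\kappa\epsilon^{(m)}\ge\hat\kappa\epsilon^{(m_0)}\ge1$ once $\kappa$ is large. The construction in Proposition 8 applies in both cases. □

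We add three remarks. First, in the setting of (2) we have $|\lambda_i-z_*|/|\lambda_i|\le1+z_*/d$. Hence GMRES(m) converges if

$$m>\nu+\frac{\nu\log\big(1+\frac{C^2-R^2}{Cd}\big)+\log\hat\kappa}{\log(C/R)}. \tag{16}$$

The condition in [18, Corollary 6] is

$$m>\nu+\frac{\nu\log(D/d)+\log\kappa}{\log(C/R)}. \tag{17}$$

Since $C^2-R^2\le2C^2\log(C/R)$, condition (16) shows that for a normal matrix every $m>\nu(1+2C/d)$ suffices, however close the disk comes to the origin. In contrast, the right side of (17) tends to infinity as $R\to C$ when $D/d$ stays bounded away from 1 and above it.

Second, in the convex case only the outliers need to be split off. Suppose that $X^{-1}AX$ is the direct sum of a diagonal matrix of outliers and a block $A_0$ whose field of values lies in $K$. Beckermann and Reichel [6] show that then

$$\Big\|2q_0I+\sum_{k\ge1}q_kF_k(A_0)\Big\|\le2\max_{|w|=1}|q(w)|$$

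for every polynomial $q$. The polynomial constructed in Section 3.2 therefore gives $\|r_m\|\le2\kappa(X)E_m(1-E_m)^{-1}\|r_0\|$ for $E_m<1$, even if $A_0$ is defective. Since $K$ may be chosen afresh for each $m$, all our bounds can also be optimized over $K$, as is done in the theory of superlinear convergence [4, 5].

Third, the sharpness statements concern the worst spectrum inside $L$, for fixed outliers and large $m$ or $\kappa$. A particular matrix may converge much faster. We have not tried to optimize $c_0$ or the exponent 20, and we do not know whether the factor $(1+S)^{20}$ can be removed altogether.

## 4. A numerical illustration

We evaluate the two restart conditions for a normal matrix with $C=1$ and $\nu=5$ outliers in the left half plane, of modulus at least $d=0.1$. We suppose that $-0.1$ and $1+R$ are eigenvalues, so that $D\ge1.1+R$. In (17) we use this most favorable value of $D$. Table 1 lists the least integer $m$ allowed by each condition. These are guaranteed restart lengths, not measured ones.

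**Table 1**

| $R$ | Condition (17) | Condition (16) |
|---|---|---|
| 0.9 | 148 | 56 |
| 0.99 | 1518 | 96 |
| 0.999 | 15218 | 104 |

As $R\to1$, the middle column grows like $(1-R)^{-1}$, while the last never exceeds 106. In this example, the growth of the classical restart length comes entirely from the choice of polynomial in (2).
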